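# Weak Stationarity: The Changes of Variables That Preserve It

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real Banach spaces of dimension at least two, we determine the local homeomorphisms that take all pairs of closed sets weakly stationary at a given point to weakly stationary pairs. On an Asplund space these are the mappings that act on the directions of chords near the point asymptotically as a linear isomorphism. They need not be differentiable or Lipschitz. On any other space they are the mappings strictly differentiable at the point with invertible derivative. Local extremality and stationarity are preserved only by mappings affine near the point.

**Keywords:** nonsmooth analysis, weak stationarity, transversality, extremal principle, strict differentiability, Asplund spaces

## 1 Introduction

Kruger [6] considered three successively weaker properties of a system of sets at a common point: *local extremality*, *stationarity* and *weak stationarity*. The last is now also called approximate stationarity [4], and its absence is called regularity or transversality [7]. All three are defined by shifting the sets, so they refer to the linear structure of the space. A notion of optimality, however, is expected to survive a change of variables. We ask which changes of variables each of the three survives.

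It is well known that weak stationarity is preserved by a strictly differentiable mapping with invertible derivative. In Asplund spaces this follows from [6] and the chain rules for normals [9]. The converse question does not seem to have been studied. The closest results concern curves rather than arbitrary closed sets. Le Roux and Wolff [8] found nondifferentiable homeomorphisms of surfaces that preserve smooth curves and their transversality, and Booth [3] characterized the homeomorphisms of manifolds that preserve $C^1$ curves.

We consider a homeomorphism $h$ between neighborhoods in Banach spaces of dimension at least two. We assume only that $h$ takes pairs of closed sets weakly stationary at *one* point to weakly stationary pairs. In Section 3 this is shown to produce a linear isomorphism $A$ such that the directions of $h(x)-h(x')$ and $A(x-x')$ agree asymptotically near the point. In particular, weak stationarity determines the space up to linear isomorphism.

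Section 4 completes the answer, which depends on the space. In an Asplund space the condition on directions is also sufficient. In every other Banach space the lengths of chords must be controlled too, and strict differentiability is necessary.

The two stronger properties are treated in Section 5. Every homeomorphism that is not affine near the point turns some locally extremal pair of closed sets into a pair that is not even stationary. Thus weak stationarity is the only one of the three notions that is independent of smooth coordinates. Examples are given in Section 6.

Throughout, $X$ and $Y$ are real Banach spaces of dimension at least two, and the reference point is the origin. The closed ball of radius $\rho$ about $x$ is $B_\rho(x)$, and $B_\rho=B_\rho(0)$. For $a\ne0$ we write $\operatorname{dir}a=a/\|a\|$. Note that

$$\|\operatorname{dir}a-\operatorname{dir}b\|\le 2\|a-b\|/\|a\|. \tag{1}$$

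## 2 Stationarity, crossing, derivatives up to scale

Let $\Omega_1,\dots,\Omega_n$ ($n>1$) contain $0$. Denote by $\theta_\rho$ the supremum of the numbers $r\ge0$ such that $\bigcap_i(\Omega_i-a_i)$ meets $B_\rho$ for all $a_i\in B_r$.

**Definition 1** ([6]). The system is *locally extremal* if $\theta_\rho=0$ for some $\rho>0$. It is *stationary* if $\liminf_{\rho\to+0}\theta_\rho/\rho=0$. It is *regular* if there exist $\alpha,\delta>0$ such that

$$\bigcap_{i=1}^n(\Omega_i-\omega_i-a_i)\cap B_\rho\ne\emptyset\quad\text{for all }\rho\in(0,\delta],\ \omega_i\in\Omega_i\cap B_\delta,\ a_i\in B_{\alpha\rho}. \tag{2}$$

It is *weakly stationary* if it is not regular.

The last notion is taken in the form of [6, Proposition 4]. These properties are unaffected by linear isomorphisms and equivalent renormings. They depend only on the parts of the sets near $0$, so "closed" may always be read as "closed near $0$". If $\Omega_i\ni\omega_{ik}\to0$ and each system $\{\Omega_i-\omega_{ik}\}_{i=1}^n$ is locally extremal, then (2) fails and $\{\Omega_i\}$ is weakly stationary.

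A Banach space is Asplund if and only if its separable subspaces have separable duals [10]. In such a space the *Extended extremal principle* holds [6, Corollary 1.1]. It says that a system of closed sets is weakly stationary if and only if, for every $\varepsilon>0$, there are points $\omega_i\in\Omega_i\cap B_\varepsilon$ and Fréchet normals $x_i^*\in N(\omega_i|\Omega_i)$ with

$$\sum\|x_i^*\|=1,\qquad \Big\|\sum x_i^*\Big\|<\varepsilon. \tag{3}$$

In general spaces we use a primal test. Criteria of this kind are known (see [2]); we include the short proof.

**Definition 2.** Sets $E_1,E_2$ *cross* at points $y_i\in E_i$ with constant $M>0$ if, for every unit vector $a$, there are arbitrarily small $t>0$ and vectors $z_i\in E_i-y_i$ such that $\|z_i\|\le Mt$ and $\|z_1-z_2-ta\|\le t/2$. If no points are named, this is required at all pairs of points.

**Proposition 1.** *A pair of closed sets is regular if and only if the sets cross, with a common constant, at all pairs of their points in some ball $B_\delta$. In that case one can achieve $z_1-z_2=ta$.*

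*Proof.* For a regular pair, apply (2) with $\omega_i=y_i$, $a_1=ta$, $a_2=0$ and $\rho=t/\alpha$.

Conversely, put $\alpha=1/(8M+1)$ and take $\rho\le\delta/2$, $\omega_i\in\Omega_i\cap B_{\delta/2}$, $a_i\in B_{\alpha\rho}$. On $\Omega_1\times\Omega_2$, with the maximum metric $d$, consider $\psi(y)=\|p(y)\|$, where
$$p(y)=(y_1-\omega_1-a_1)-(y_2-\omega_2-a_2).$$
Since $\psi(\omega)\le2\alpha\rho$, Ekeland's principle [5] gives a point $y$ that minimizes $\psi+d(\cdot,y)/(4M)$ and satisfies $d(y,\omega)\le8M\alpha\rho$. If $p(y)\neq0$, crossing with $a=-\operatorname{dir}p(y)$ lowers $\psi$ by at least $t/2$ while adding at most $t/4$ to the second term. Hence $p(y)=0$, and $y_1-\omega_1-a_1$ belongs to the set in (2). □

The next statement combines a sequence of configurations into one regular pair.

**Proposition 2.** *For $i=1,2$, let $L_i$ be a closed subspace of $Y$, let $y_{ik}\to0$ with $d_{ik}=d(y_{ik},L_i)>0$, and let $E_{ik}\ni y_{ik}$ be closed sets. Suppose each of $L_1,E_{11},E_{12},\dots$ crosses each of $L_2,E_{21},E_{22},\dots$ with a common constant. Then, after passing to a subsequence, there is a regular pair of closed sets $\Lambda_1,\Lambda_2$ such that $\Lambda_i$ coincides with $E_{ik}$ in the open ball of radius $d_{ik}/2$ about $y_{ik}$.*

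*Proof.* Arrange that $d_{i,k+1}<d_{ik}/3$. For each $i$, the open tubes
$$T_{ik}=\{y:\ d(y-y_{ik},L_i)<d_{ik}/2\}$$
are pairwise disjoint and miss $0$. Put $\Lambda_i=Y\setminus\bigcup_k(T_{ik}\setminus E_{ik})$. Near a point of $T_{ik}$, the set $\Lambda_i$ coincides with $E_{ik}$. If $y$ lies in none of these tubes, then $y+L_i\subset\Lambda_i$. Proposition 1 applies. □

From now on $h$ is a homeomorphism of an open neighborhood of $0\in X$ onto an open neighborhood of $0\in Y$, with $h(0)=0$. We write
$$g=h^{-1},\qquad \Delta(x,v)=h(x+v)-h(x).$$
Before taking the image of a set, we intersect it with the domain of the mapping.

**Definition 3.** The mapping $h$ *preserves* one of the properties in Definition 1 if $\{h(\Omega_1),h(\Omega_2)\}$ has the property whenever a pair of closed sets $\{\Omega_1,\Omega_2\}$ has it.

**Definition 4.** The mapping $h$ is *strictly differentiable up to scale* at $0$ if there is a linear isomorphism $A$ of $X$ onto $Y$ such that

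$$\operatorname{dir}\Delta(x,v)-\operatorname{dir}Av\to0\quad\text{as }x\to0,\ v\to0,\ v\ne0. \tag{4}$$

By (1), $g$ then satisfies (4) with $A^{-1}$, and $A^{-1}h$ satisfies it with the identity $I$.

A mapping that preserves the directions of all chords is a homothety. We need an asymptotic form of this classical fact.

**Proposition 3.** *Let $F_k$ be injective mappings into $Y$, defined on balls about $0\in Y$ whose radii tend to infinity. Let $F_k(0)=0$ and $\|F_k(e)\|=1$ for a fixed unit vector $e$. Let $\mathcal S$ be either the class of constant sequences or the class of bounded sequences in $Y$. Suppose that*
$$\operatorname{dir}(F_k(y_k)-F_k(y_k'))-\operatorname{dir}(y_k-y_k')\to0$$
*for all sequences in $\mathcal S$ with $y_k\ne y_k'$. Then $F_k(y_k)-y_k\to0$ for every sequence in $\mathcal S$.*

*Proof.* Suppose $F_k(p)\to p$ and $F_k(q)\to q\ne p$, and let $\{y_k\}\in\mathcal S$ stay away from the line through $p$ and $q$. For some $\lambda_k,\mu_k>0$,
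$$F_k(y_k)-F_k(p)=\lambda_k(y_k-p+o(1)),\qquad F_k(q)-F_k(y_k)=\mu_k(q-y_k+o(1)).$$
Adding these gives
$$(\lambda_k-1)(y_k-p)+(\mu_k-1)(q-y_k)=o(1+\lambda_k+\mu_k).$$
The two vectors on the left are uniformly linearly independent. Hence $\lambda_k,\mu_k\to1$ and $F_k(y_k)-y_k\to0$.

Clearly $F_k(e)\to e$. Therefore $F_k(e')\to e'$ for a fixed $e'\notin\mathbb Re$. Every point is at a distance bounded below from at least one of the three side lines of the triangle $0,e,e'$. Split an arbitrary sequence into three parts accordingly and apply the argument to each. □

**Proposition 4.** *Let $Y=X$ and let (4) hold with $A=I$. If $x_k\to0$ and $0\ne v_k\to0$, then*

$$\Delta(x_k,w_k)=\frac{\|\Delta(x_k,v_k)\|}{\|v_k\|}\big(w_k+o(\|v_k\|)\big)\quad\text{whenever }w_k=O(\|v_k\|). \tag{5}$$

*Proof.* Apply Proposition 3 to $F_k(y)=\Delta(x_k,\|v_k\|y)/\|\Delta(x_k,\|v_k\|e)\|$. This gives (5) with some positive factors independent of $w_k$. Taking $w_k=v_k$ identifies them up to $1+o(1)$. □

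## 3 Weak stationarity and directions of chords

In this section $h$ is assumed to preserve weak stationarity. We study how the translations of $X$ look in the coordinates of $Y$, an idea used by Takens [12] to recognize diffeomorphisms.

Call sequences $\{a_k\},\{b_k\}\subset Y$ *conjugate* if there are $x_k,x_k',v_k\to0$, with $v_k\ne0$, such that $a_k$ and $b_k$ are positive multiples of $\Delta(x_k,v_k)$ and $\Delta(x_k',v_k)$ respectively. This relation is symmetric and passes to subsequences.

**Proposition 5.** *Let $\{a_k\}$ and $\{b_k\}$ be conjugate. Let $\{a_k\}$ and $\{u_k\}\subset Y^*$ be bounded, with $\inf_{j,k}\langle u_k,a_j\rangle>0$. Then $\langle u_k,b_k\rangle\ge0$ for all large $k$.*

*Proof.* After rescaling the $u_k$, choose bounded open sets $C\supset\{a_k\}$ and $P\supset\{u_k\}$ with $\langle u,c\rangle\ge1$ for all $u\in P$, $c\in C$.

An *admissible hyperplane* is a level set of some $u\in P$. An *admissible line* is the image of a continuous piecewise affine mapping $\Gamma:\mathbb R\to Y$ with finitely many pieces and velocities in $C$. For $u\in P$, the function $u\circ\Gamma$ increases at a rate of at least $1$. Thus $\Gamma$ is a homeomorphism onto a closed set.

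Admissible hyperplanes cross admissible lines with a common constant. Indeed, changing the parameter by at most $t\|u\|$ gives a displacement $z_2$ along the line with $\langle u,z_2\rangle=-t\langle u,a\rangle$, and we take $z_1=z_2+ta$.

*Step 1.* There is a neighborhood $W$ of $0$ in the domain of $g$ with the following property. If $H$ is an admissible hyperplane, $\Gamma$ is an admissible line, and $\sigma\in H\cap W$, $\omega\in\Gamma\cap W$ are nonzero, then the pair
$$\{g(H)-g(\sigma),\ g(\Gamma)-g(\omega)\}$$
is not locally extremal.

Otherwise there are locally extremal pairs of this form with $\sigma_k,\omega_k\to0$. By Baire's theorem, choose $u\in P$ and $c\in C$ such that $\sigma_k\notin\ker u$ and $\omega_k\notin\mathbb Rc$ for all $k$. Apply Proposition 2 with $L_1=\ker u$ and $L_2=\mathbb Rc$. We obtain a regular pair $\Lambda_1,\Lambda_2$ that coincides with $H_k$ near $\sigma_k$ and with $\Gamma_k$ near $\omega_k$. The pair $\{g(\Lambda_1),g(\Lambda_2)\}$ is weakly stationary, contrary to the assumption on $h$.

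*Step 2.* Fix $e\in C$. Choose $s>0$ such that $B_{s\|e\|}\subset W$ and the set $G=g(B_{s\|e\|})$ satisfies $G+G-G\subset g(W)$. Then choose $r\in(0,s\|e\|)$ such that
$$\langle u,h(g(-se)+w)\rangle\le-s/2\quad\text{for all }u\in P,\ w\in g(B_r)-g(B_r).$$

Suppose that $\langle u_k,b_k\rangle<0$ for arbitrarily large $k$. For such a $k$ write
$$u=u_k,\quad x'=x_k',\quad p=h(x_k),\quad p'=h(x_k+v_k),\quad v=g(p')-g(p).$$
If $k$ is large, $p+se$ and $p'-p$ are positive multiples of points of $C$. Also $\langle u,h(x'+v)\rangle<\langle u,h(x')\rangle$. These conditions survive small changes of $p$ and $p'$, with $v$ changed accordingly. We may therefore assume that the rays from $p$ through $-se$ and through $p'$ miss $0$. Together these rays form an admissible line $\Gamma$.

Choose $m\neq0$ strictly between $\langle u,h(x'+v)\rangle$ and $\langle u,h(x')\rangle$. Put $H=\{u=m\}$ and $O=\{u<m\}$. Let $\kappa=r/(2s\|e\|)$, and let $t_0<t_1<t_2<t_3$ be the parameters of the points
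$$-se,\qquad(1-\kappa)p-\kappa se,\qquad p,\qquad p'.$$
If $k$ is large enough, then
$$m>-s/2,\qquad\Gamma([t_0,t_1])\subset O,\qquad\Gamma([t_1,t_3])\subset B_r,\qquad h(x'+v)\in O\cap B_r.$$

*Step 3.* Put $\gamma=g\circ\Gamma$ on $[t_0,t_3]$. In the connected space $[t_1,t_3]\times g(O\cap B_r)$ consider
$$Q=\{(t,z):\ \gamma([t_0,t])+z-\gamma(t)\subset g(O)\}.$$
The set $Q$ is open, because the arcs are compact. It contains $(t_1,\gamma(t_1))$. It does not contain $(t_3,x'+v)$, since the corresponding arc passes through $x'$. Hence some point $(t,z)\notin Q$ is a limit of points $(t^j,z^j)\in Q$. Put $w=z-\gamma(t)$ and $w^j=z^j-\gamma(t^j)$.

The arc $\gamma([t_0,t])+w$ lies in $g(W)$ and in the closure of $g(O)$. Both its ends lie in $g(O)$; for the first end this follows from the choice of $r$. So $\gamma(\tau)+w=g(\sigma)$ for some $\tau\in(t_0,t)$ and $\sigma\in H\cap W$.

Let $\omega=\Gamma(\tau)$. For all large $j$, a fixed neighborhood of $g(\omega)$ in $g(\Gamma)$ misses $g(H)$ after the shift by $w^j$. Moreover, $w^j\to g(\sigma)-g(\omega)$. Thus $\{g(H)-g(\sigma),g(\Gamma)-g(\omega)\}$ is locally extremal. Since $H$ and $\Gamma$ miss $0$, this contradicts Step 1. □

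We next show that translations of $X$ act in $Y$ asymptotically as homotheties.

**Proposition 6.** *For any $x_k\to0$ and $r_k\to+0$ there are $\lambda_k>0$ such that*

$$\Delta(x_k,v_k)=\lambda_k\big(h(v_k)+o(r_k)\big)\quad\text{whenever }h(v_k)=O(r_k). \tag{6}$$

*Proof.* Fix a unit vector $e\in Y$ and put
$$F_k(y)=\Delta(x_k,g(r_ky))/\|\Delta(x_k,g(r_ke))\|.$$
We must show that $F_k(y_k)-y_k\to0$ for every bounded sequence. For bounded sequences with $y_k\neq y_k'$, the sequences $y_k-y_k'$ and $F_k(y_k)-F_k(y_k')$ are conjugate. The common increment is $g(r_ky_k)-g(r_ky_k')$.

*Pointwise convergence.* Let $y\ne y'$, $a=\operatorname{dir}(y-y')$ and $b_k=\operatorname{dir}(F_k(y)-F_k(y'))$. Suppose $\|b_k-a\|\ge\varepsilon$ along a subsequence. By (1), $d(a,\mathbb R_+b_k)\ge\varepsilon/2$. Separation gives a unit functional that is nonpositive at $b_k$ and at least $\varepsilon/2$ at $a$. Subtract from it $\varepsilon/4$ times a norming functional of $b_k$. The resulting bounded sequence satisfies $\langle u_k,a\rangle\ge\varepsilon/4$ and $\langle u_k,b_k\rangle<0$, contrary to Proposition 5. So $b_k\to a$, and Proposition 3 gives $F_k(y)\to y$ for every $y$.

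*Weak convergence.* Let $\{y_k\}$ be bounded and $0\ne u\in Y^*$. Consider a subsequence along which $\langle u,y_k\rangle\to m$. If $\langle u,z\rangle<m$, Proposition 5 with $u_k=u$ gives $\langle u,F_k(y_k)-F_k(z)\rangle\ge0$ for large $k$. Hence $\liminf\langle u,F_k(y_k)\rangle\ge m$. The same argument applies to $-u$. It follows that $F_k(y_k)-y_k\to0$ weakly; in particular, $\{F_k(y_k)\}$ is bounded.

*Norm convergence.* Suppose this convergence is not in norm. Pass to a subsequence and choose $u$ and $z$ with $\langle u,y_k-z\rangle\to1$. The bounded conjugate sequences $a_k=y_k-z$ and $b_k=F_k(y_k)-F_k(z)$ then satisfy
$$\langle u,a_k\rangle\to1,\qquad\langle u,b_k\rangle\to1,\qquad b_k-a_k\to0\text{ weakly},\qquad\|b_k-a_k\|\ge\varepsilon>0.$$
We construct a further subsequence, indexed again by $k$, and unit functionals $w_k^*$ such that
$$\langle w_k^*,b_k-a_k\rangle>\varepsilon/3,\qquad|\langle w_k^*,a_j\rangle|+|\langle w_k^*,b_j\rangle|<1/j\quad(j\ne k).$$

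Let $a^{**}\in Y^{**}$ be a weak* cluster point of $\{a_k\}$. All the functionals will annihilate $a^{**}$. At a given stage, let $E\subset Y^{**}$ be spanned by $a^{**}$ and the vectors already selected. Since $E$ is finite dimensional and $b_j-a_j$ is weakly null, $\liminf_j d(b_j-a_j,E)\ge\varepsilon/2$.

We can therefore select a later index for which this distance exceeds $\varepsilon/3$, and for which the earlier functionals are as small as required on both vectors. As $E$ is weak* closed, the Hahn–Banach theorem gives the next unit functional in $Y^*$. It annihilates $E$ and exceeds $\varepsilon/3$ at the new difference.

We may assume that $\langle w_k^*,a_k\rangle\to p$ and $\langle w_k^*,b_k\rangle\to q$, where $p\neq q$. Interchanging the two sequences and changing the sign of the functionals if necessary, assume $q\ge|p|$. Choose $m$ with $\max(p,0)<m<q$ and put $u_k=mu-w_k^*$. After finitely many indices are discarded, $\inf_{j,k}\langle u_k,a_j\rangle>0$. But $\langle u_k,b_k\rangle\to m-q<0$, contrary to Proposition 5. □

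**Theorem 1.** *If $h$ preserves weak stationarity, then it is strictly differentiable up to scale at $0$.*

*Proof.* Taking $r_k=\|h(v_k)\|$ in (6) gives

$$\operatorname{dir}\Delta(x,v)-\operatorname{dir}h(v)\to0\quad(x,v\to0,\ v\ne0). \tag{7}$$

We claim also that

$$h(x+v)=h(x)+h(v)+o(\|h(x)\|+\|h(v)\|)\quad(x,v\to0). \tag{8}$$

By symmetry, it suffices to consider sequences with $\|h(v_k)\|\le\|h(x_k)\|=r_k\ne0$ and to prove that $\lambda_k\to1$ in (6). Choose $w_k$ with $\|h(w_k)\|=r_k$ and $d(h(w_k),\mathbb Rh(x_k))\ge r_k/2$. Applying (6) at $x_k$ and at $w_k$, we obtain
$$h(x_k)+\lambda_k(h(w_k)+o(r_k))=h(x_k+w_k)=h(w_k)+\lambda_k'(h(x_k)+o(r_k)).$$
The vectors $h(x_k)/r_k$ and $h(w_k)/r_k$ are uniformly independent. Hence $\lambda_k,\lambda_k'\to1$, which proves (8).

*The limiting directions.* Let $\varepsilon(\delta)$ be the supremum of the norm of the difference in (7) over $x,v\in B_\delta$, $v\neq0$. If $0\ne nv\in B_\delta$ for a positive integer $n$, then $h(nv)=\sum_{i=0}^{n-1}\Delta(iv,v)$, and (1) gives
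$$\|\operatorname{dir}h(nv)-\operatorname{dir}h(v)\|\le2\varepsilon(\delta).$$
Consequently $\|\operatorname{dir}h(tv)-\operatorname{dir}h(v)\|\le4\varepsilon(\delta)$ whenever $v,tv\in B_\delta$ and $t>0$ is rational. By continuity the same holds for real $t>0$.

The limit $\Phi(v)=\lim_{t\to+0}\operatorname{dir}h(tv)$ therefore exists uniformly on the unit sphere. The mapping $\Phi$ is continuous on $X\setminus\{0\}$, it is constant on open rays, and

$$\operatorname{dir}\Delta(x,v)-\Phi(v)\to0\quad(x,v\to0,\ v\ne0). \tag{9}$$

It is also odd, because $\Delta(v,-v)=-h(v)$.

*The linear operator.* For nonzero $v$ and $w$ we have $\liminf_{t\to+0}\|h(tw)\|/\|h(tv)\|>0$. Otherwise, along some sequence $t_k\to+0$, (8) gives
$$h(t_k(nw\pm v))=\pm h(t_kv)+o(\|h(t_kv)\|)$$
for every fixed positive integer $n$. Then $\Phi(w\pm v/n)=\pm\Phi(v)$. Letting $n\to\infty$ gives $\Phi(v)=-\Phi(v)$, which is impossible.

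Fix $v_0\ne0$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. By the preceding paragraph, for $v\neq0$ the limit $\ell(v)=\lim_{\mathcal U}\|h(v/k)\|/\|h(v_0/k)\|$ lies in $(0,\infty)$. Put $A0=0$ and
$$Av=\lim_{\mathcal U}\frac{h(v/k)}{\|h(v_0/k)\|}=\ell(v)\Phi(v).$$
By (8), $A$ is additive. For $v\ne0$, the function $t\mapsto\ell(tv)$ is additive and positive on $(0,\infty)$, hence linear. So $A$ is linear and injective, and $\Phi(v)=\operatorname{dir}Av$. It remains to prove that $A$ is an isomorphism.

*$A$ is bounded.* Otherwise there are $w_k\to0$ with $\|Aw_k\|=1$. Continuity of $\Phi$ at $v\ne0$ gives $d(Aw_k,\mathbb RAv)\to0$. Using two independent vectors $v$, we get $Aw_k\to0$, a contradiction.

*$A$ is bounded below.* Fix $\delta>0$ such that the difference in (9) has norm at most $1/4$ for $x,v\in B_{2\delta}$. Suppose that $\|w_k\|=\delta$ and $Aw_k\to0$. For $0\ne v\in B_\delta$ and large $k$, the vectors $h(v)-h(w_k)$ and $h(w_k)-h(-v)$ both have directions within $1/2$ of $\Phi(v)$. Applying a norming functional of $\Phi(v)$ to their sum gives
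$$\|h(v)-h(w_k)\|\le2\|h(v)-h(-v)\|.$$
Since $v$ may be arbitrarily small, $h(w_k)\to0$. This contradicts the continuity of $g$.

*$A$ is onto.* For a unit vector $y$, (9) gives $\operatorname{dir}Ag(ty)\to y$ as $t\to+0$. The range of $A$ is thus dense as well as closed. □

## 4 Invariance of weak stationarity

By (5), a mapping satisfying (4) with $A=I$ resembles a homothety on each small ball. The ratio of the homothety may differ from one ball to another. Condition (3) involves only cones and is insensitive to this. Outside Asplund spaces the ratios matter, as the following construction shows.

We use Stegall's theorem [11, Theorem 1] in the following form. Let $K=\{0,1\}^{\mathbb N}$. For a finite binary word $s$, let $[s]\subset K$ be the set of sequences beginning with $s$. *If $Z$ is a separable Banach space with nonseparable dual, then there are a linear operator $T:Z\to C(K)$ with $\|T\|\le1$ and vectors $z_s\in Z$ with $\|z_s\|\le2$ such that $\|Tz_s-\mathbf 1_{[s]}\|\to0$ as the length of $s$ tends to infinity.*

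**Proposition 7.** *Let $X=X_0\oplus\mathbb Re$ be non-Asplund, with the norm $\|x+\tau e\|=\|x\|+|\tau|$ for $x\in X_0$. There exist*

- *a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$ and $\varphi(y+\tau e)=\varphi(y)+\tau$ for all $y\in X$, $\tau\in\mathbb R$;*
- *a closed convex set $E_1\ni0$ on which $\varphi\ge0$;*
- *closed hyperplanes $L_1,L_2$ containing $\mathbb Re$,*

*with the following property. If $E_2=\{\varphi\le0\}$ and $q\in(0,1)$, then each of $E_1,L_1$ crosses each of $qE_2,L_2$ with a common constant.*

*Proof.* Choose a closed separable subspace $Z\subset X_0$ with nonseparable dual, and take $T$ and $z_s$ as above. Extend $T$ coordinatewise, by the Hahn–Banach theorem, to an operator $X_0\to\ell_\infty(K)$ of norm at most $1$.

Let $\{t_j\}$ list each of the numbers $1,1/2,1/3,\dots$ infinitely often. For a word or a finitely supported sequence $s$, put $c(s)=\sum_jt_js_j$. Define
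$$f(x)=\sup_s\Big(\inf_{[s]}Tx-c(s)\Big),\qquad x\in X_0,$$
where $s$ runs over all words. The function $f$ is $1$-Lipschitz and $f(0)=0$. Appending zeros does not change $c$, and $Tx$ is continuous for $x\in Z$. Therefore

$$f(x)=\sup\{Tx(\xi)-c(\xi):\ \xi\in K\text{ finitely supported}\},\qquad x\in Z. \tag{10}$$

In particular, $f$ is convex on $Z$. Put
$$\varphi(x+\tau e)=\tau-f(x),\qquad E_1=\{\varphi\ge0\}\cap(Z+\mathbb Re).$$
Let $L_i=\ker\ell_i$, where $\ell_1,\ell_2\in X^*$ vanish at $e$ and are linearly independent on $Z$.

Write $f_q(x)=qf(x/q)$, $\varphi_q(y)=q\varphi(y/q)$ and $\beta=(1-q)/3$. Then $qE_2=\{\varphi_q\le0\}$. We claim that for any $x\in Z$, $x'\in X_0$ and $t\in\{1,1/2,\dots\}$ there is $z\in Z$ such that

$$\|z\|\le2t,\qquad f(x+z)\le f(x)+\beta t,\qquad f_q(x'+z)\ge f_q(x')+2\beta t. \tag{11}$$

Choose a word $s'$ attaining the supremum for $f(x'/q)$ to within $\beta t$. Extend it to a word $s=s'0\dots01$ of large length $j$ with $t_j=t$, and take $z=tz_s$. Since $c(s)=c(s')+t$,
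$$f_q(x'+z)\ge f_q(x')+(1-q)t-q\beta t-o(1)\qquad(j\to\infty).$$
This gives the last inequality in (11).

For the middle inequality use (10). If $\xi\notin[s]$, then $Tz(\xi)=o(1)$. If $\xi\in[s]$, replace its $j$th digit by $0$ to obtain $\xi'$. Then $c(\xi)=c(\xi')+t$, and uniform continuity of $Tx$ gives
$$T(x+z)(\xi)-c(\xi)\le Tx(\xi')-c(\xi')+o(1)\le f(x)+o(1).$$
Both estimates are uniform in $\xi$, so (11) follows.

Now let $a$ be a unit vector. Given $y_1\in E_1$ and $y_2\in qE_2$, apply (11) to their $X_0$-components and put $z_1=z+\beta te$. Then $y_1+z_1\in E_1$ and $\varphi_q(y_2+z_1)\le-\beta t$. Hence $z_2=z_1-\beta ta$ belongs to $qE_2-y_2$. Thus $E_1$ crosses $qE_2$ with constant $2+2/\beta$.

In the remaining cases take $z_2=z_1-ta$. For $L_1$ and $qE_2$, use $z_1=-te$. For $E_1$ or $L_1$ paired with $L_2$, fix $z_0\in Z\cap L_1$ with $\ell_2(z_0)=1$ and use $z_1=t\ell_2(a)z_0+t|\ell_2(a)|\,\|z_0\|e$. □

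**Theorem 2.** *(a) Let $X$ be Asplund. Then $h$ preserves weak stationarity if and only if it is strictly differentiable up to scale at $0$.*

*(b) Let $X$ be non-Asplund. Then $h$ preserves weak stationarity if and only if it is strictly differentiable at $0$ and $\nabla h(0)$ is an isomorphism of $X$ onto $Y$.*

*Proof.* Each condition in the theorem implies (4); for preservation this is Theorem 1. Composing with a linear isomorphism, we may assume that $Y=X$ and $A=I$.

(a) Only sufficiency remains. Let $\Omega_1,\dots,\Omega_n$ be closed and weakly stationary, and suppose that their images satisfy (2).

Given $\varepsilon>0$, choose $\omega_i$ and $x_i^*$ satisfying (3). Take the $\omega_i$ so close to $0$ that $y_i=h(\omega_i)\in B_\delta$ and that $h$ changes the directions of chords near them by less than $\varepsilon$. By the definition of a Fréchet normal,
$$\langle x_i^*,y-y_i\rangle\le2\varepsilon\|x_i^*\|\,\|y-y_i\|\quad\text{for all }y\in h(\Omega_i)\text{ near }y_i.$$
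For small $\rho$, choose $a_i\in B_{\alpha\rho}$ with $\langle x_i^*,a_i\rangle\ge\alpha\rho\|x_i^*\|/2$. By (2), there is $z\in B_\rho$ with $y_i+a_i+z\in h(\Omega_i)$ for all $i$. Summing the inequalities gives $\alpha/2-\varepsilon\le2\varepsilon(1+\alpha)$, which is false for small $\varepsilon$.

(b) *Sufficiency.* Normalize so that $\nabla h(0)=I$. Then $g$ also has strict derivative $I$. For a regular pair, Proposition 1 provides displacements with $z_1-z_2=ta$ and $\|z_i\|\le Mt$. Near $0$, either $h$ or $g$ changes each of them by at most $t/4$. Hence the images cross with constant $M+1$, and both mappings preserve regularity.

*Necessity.* Renorm $X$ as in Proposition 7, and let $u(x+\tau e)=\tau$. For a segment $J=[y,y+re]$ near $0$, with $r>0$, put
$$\nu(J)=\langle u,g(y+re)-g(y)\rangle/r.$$
By (4) for $g$, this number is positive and is asymptotically equal to $\|g(y+re)-g(y)\|/r$. Suppose it has a limit $\nu_0\in(0,\infty)$ as $J$ shrinks to $0$. Proposition 4, applied to $g$ with $v_k=\|w_k\|e$, shows that $g$ has strict derivative $\nu_0I$. Then $h$ has strict derivative $\nu_0^{-1}I$, as required.

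Otherwise $\ln\nu$ fails the Cauchy criterion. So there is $q\in(0,1)$ such that every neighborhood of $0$ contains segments $J_1,J_2$ with $\nu(J_1)<q\nu(J_2)$. Perturbing them, we may assume that $J_i$ misses $L_i$ and that the increments of $u\circ g$ along both are rational.

The function $u\circ g$ increases strictly along each segment. For arbitrarily small $\rho>0$, both segments can therefore be divided into pieces on which its increment is exactly $\rho$. The length $r_1$ of the longest piece of $J_1$ and the length $r_2$ of the shortest piece of $J_2$ satisfy
$$r_2\le\rho/\nu(J_2)<q\rho/\nu(J_1)\le qr_1.$$
As $\rho\to0$, these lengths tend to zero, while the distance from $J_i$ to $L_i$ stays fixed.

We thus obtain numbers $\rho_k\to+0$ and pieces $[y_{ik},y_{ik}+r_{ik}e]$ shrinking to $0$ such that
$$r_{2k}<qr_{1k},\qquad r_{ik}=o(d(y_{ik},L_i)),\qquad\|g(y_{ik}+r_{ik}e)-g(y_{ik})\|/\rho_k\to1.$$
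Put $x_{ik}=g(y_{ik})$. By Proposition 4,

$$h(x_{ik}+\rho_kw)=y_{ik}+r_{ik}(w+o(1))\quad\text{uniformly for }w\in B_2. \tag{12}$$

Apply Proposition 2 to the sets $y_{1k}+E_1$ and $y_{2k}+qE_2$. This gives a regular pair $\Lambda_1,\Lambda_2$. We show that the sets $\Omega_i=g(\Lambda_i)$ are weakly stationary, which contradicts preservation.

Let $c_k=q/r_{2k}$ and $\psi_k(w)=c_k\varphi(w/c_k)$. The function $\psi_k$ is $1$-Lipschitz and satisfies $\psi_k(w+\tau e)=\psi_k(w)+\tau$. It is nonpositive on $r_{2k}^{-1}qE_2=c_kE_2$. It is nonnegative on $r_{1k}^{-1}E_1$, since convexity gives $r_{1k}^{-1}E_1\subset c_kE_1$. By (12), there are $\varepsilon_k\to+0$ such that, for large $k$ and $w\in B_2$,
$$x_{1k}+\rho_kw\in\Omega_1\ \Rightarrow\ \psi_k(w)\ge-\varepsilon_k,\qquad x_{2k}+\rho_kw\in\Omega_2\ \Rightarrow\ \psi_k(w)\le\varepsilon_k.$$
Consequently
$$(\Omega_1-x_{1k})\cap(\Omega_2-x_{2k}-3\varepsilon_k\rho_ke)\cap B_{\rho_k}=\emptyset,$$
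and (2) fails for every $\alpha$ and $\delta$. □

**Corollary 2.1.** *If $h$ preserves weak stationarity, then $X$ and $Y$ are linearly isomorphic. Moreover, any finite system of closed sets is weakly stationary if and only if its image is.*

*Proof.* The first assertion follows from Theorem 1. The differentiability conditions in Theorem 2 pass to $g$, and the proof of (a) covers any number of sets. In case (b), a system is weakly stationary exactly when the pair formed by its product and the diagonal of $X^n$ is [6, Proposition 7]. Apply the sufficiency argument to $h\times\dots\times h$. □

Strict differentiability throughout an open set is equivalent to continuous differentiability. This gives the following consequence.

**Corollary 2.2.** *Let $X$ be non-Asplund. A homeomorphism between open subsets of $X$ and $Y$ preserves weak stationarity at every point if and only if it is a $C^1$ diffeomorphism.*

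*Remark 1.* Weak inf-stationarity of scalar functions is invariant under all bi-Lipschitz changes of variables, as is immediate from [6, Proposition 14]. Bi-Lipschitz equivalent Banach spaces need not be linearly isomorphic [1]. By Corollary 2.1, weak stationarity of sets retains strictly more of the structure of the space.

*Remark 2.* The restriction on dimension is necessary. On the line, a closed set has a positive or negative Fréchet normal at a point exactly when the point is isolated in the set from the corresponding side. By (3), every homeomorphism of the line preserves weak stationarity.

## 5 Invariance of extremality and stationarity

For the two stronger properties the answer is the same in all spaces.

**Theorem 3.** *The following assertions are equivalent:*

*(a) $h$ coincides near $0$ with a linear isomorphism;*

*(b) $h$ preserves local extremality;*

*(c) $h$ preserves stationarity;*

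*(d) $h$ takes every locally extremal pair of closed sets to a stationary pair.*

*Proof.* Clearly (a) implies (b) and (c), and each of these implies (d). Suppose that (a) fails. Call a point $b$ *exceptional* if $h(b+p)\ne h(b)+h(p)$ for some $p$ arbitrarily close to $0$.

If a small ball $B_{2\delta}$ contained no exceptional points, then for each $b\in B_\delta$ the mapping $x\mapsto h(x+b)-h(x)$ would be locally constant on $B_\delta$. It would therefore equal $h(b)$. The homeomorphism $h$ would be additive near $0$, and (a) would follow. So there are exceptional points $b_j\to0$, necessarily nonzero. Put $D=\{0,b_1,b_2,\dots\}$. All points chosen in $X$ below are taken small enough for their sums to lie in the domain of $h$.

*The first set.* We construct $\Omega_1=\{p_0=0,p_1,p_2,\dots\}$, with $p_m\to0$ and $-b_j\notin\Omega_1$ for all $j$, such that the compact set $G=h(\Omega_1+D)$ has the following property:

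$$\text{for each }c\in G\setminus\{0\}\text{ there is }p\in h(\Omega_1)\text{ with }\|p\|<\|c\|\text{ and }c+p\notin G. \tag{13}$$

Enumerate the pairs $(i,b)$, with $i\ge0$ and $b\in D$, so that the $m$th pair has $i<m$. At stage $m$, let $c_m=h(p_i+b)$. If $c_m=0$, put $p_m=0$. Otherwise we require that:

1. $\|p_m\|<1/m$ and $\|h(p_m)\|<\|c_m\|$;
2. $h(p_m+D)$ contains none of the points $c_l+h(p_l)$ with $l<m$ and $c_l\ne0$;
3. $c_m+h(p_m)\notin h(p_m+D)$;
4. $c_m+h(p_m)\notin h(\{p_0,\dots,p_{m-1}\}+D)$ and $-p_m\notin D$.

The first two conditions hold for all small $p_m$, since by induction the points in condition 2 lie outside the compact set $h(D)$. The nonzero point $c_m$ is at a positive distance from $h(D)\setminus\{c_m\}$. For small $p_m$, condition 3 can therefore fail only if $c_m=h(b_j)$ for some $j$ and $h(b_j+p_m)=h(b_j)+h(p_m)$. Since $b_j$ is exceptional, conditions 1–3 hold on a nonempty open set. Condition 4 excludes only countably many points. The construction is thus possible, and it gives (13).

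*The second set.* For $c\in Y$, choose $p(c)$ to maximize $d(c+p,G)$ over the nonempty compact set $\{p\in h(\Omega_1):\|p\|\le\|c\|\}$. Put
$$\Lambda=\operatorname{cl}\{c+p(c):\ c\in Y\},\qquad\Omega_2=g(\Lambda).$$
We claim that $\Lambda\cap G=\{0\}$. Suppose $c_k+p(c_k)\to y\ne0$. By compactness of $h(\Omega_1)$, we may assume that $c_k\to c$, and necessarily $c\ne0$. There is $p\in h(\Omega_1)$ with $\|p\|<\|c\|$ and $c+p\notin G$: use (13) if $c\in G$, and $p=0$ otherwise. This $p$ competes in the definition of $p(c_k)$ for large $k$. Hence $d(y,G)\ge d(c+p,G)>0$, proving the claim.

It follows that $(\Omega_1+b_j)\cap\Omega_2=\emptyset$ for every $j$. So $\{\Omega_1,\Omega_2\}$ is locally extremal.

On the other hand, let $a_1,a_2\in Y$ have norms at most $r$. The point $z=p(a_2-a_1)-a_1$ satisfies
$$z+a_1\in h(\Omega_1),\qquad z+a_2\in\Lambda,\qquad\|z\|\le3r.$$
Thus $\theta_\rho\ge\rho/3$ for the image pair and all small $\rho$. This pair is not stationary, and (d) fails. □

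## 6 Examples

**1.** The polynomial diffeomorphism $h(x,y)=(x,y+x^2)$ of $\mathbb R^2$ preserves weak stationarity at every point. By Theorem 3, at no point does it preserve local extremality or stationarity.

**2.** In any $X$, put $h(0)=0$ and $h(x)=x\ln(1/\|x\|)$ on a small open ball. For $0<\|x'\|\le\|x\|$,
$$\Big\|h(x)-h(x')-(x-x')\ln\frac1{\|x\|}\Big\|=\|x'\|\ln\frac{\|x\|}{\|x'\|}\le\|x-x'\|.$$
So (4) holds with $A=I$, although $h$ is neither differentiable at $0$ nor Lipschitz near it. By Theorem 2, this mapping preserves weak stationarity at $0$ exactly when $X$ is Asplund. It does so in $c_0$ and $\ell_2$, but not in $\ell_1$ or $C[0,1]$. In a Hilbert space it is a local diffeomorphism away from $0$, so it preserves weak stationarity everywhere. Hence Corollary 2.2 fails in Hilbert spaces.

**3.** Let $\psi(x)=x^2\sin(1/x)$, $\psi(0)=0$, and $h(x,y)=(x,y+\psi(x))$. This mapping is bi-Lipschitz and differentiable everywhere, with $\nabla h(0)=I$. The sets
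$$\Omega_1=\{y\ge-\psi(x)\},\qquad\Omega_2=\{y\le x-\psi(x)\}$$
have opposite normals at points arbitrarily close to $0$, because $\psi'$ takes both values $0$ and $1$ there. They are therefore weakly stationary. Their images $\{y\ge0\}$ and $\{y\le x\}$ form a regular pair. Together with Example 2, this shows that in the plane Fréchet differentiability with invertible derivative is neither necessary nor sufficient for preserving weak stationarity.
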